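\documentclass[12pt]{article}
\usepackage{amsmath,amsthm,amssymb,bm}
\usepackage[round]{natbib}
\usepackage[margin=1in]{geometry}

\newcommand{\NN}{\mathbb{N}}
\newcommand{\RR}{\mathbb{R}}
\newcommand{\ZZ}{\mathbb{Z}}
\newcommand{\EE}{\mathbb{E}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\calH}{\mathcal{H}}
\newcommand{\calK}{\mathcal{K}}
\newcommand{\calP}{\mathcal{P}}
\newcommand{\dd}{\,\mathrm{d}}
\DeclareMathOperator{\Var}{Var}
\DeclareMathOperator{\Lip}{Lip}

\newtheorem{thm}{Theorem}[section]
\newtheorem{prop}[thm]{Proposition}
\theoremstyle{definition}
\newtheorem{defi}[thm]{Definition}
\newtheorem{rem}[thm]{Remark}
\newtheorem*{condition}{Condition}

\begin{document}

\begin{center}
{\Large\bf Topological Patterns in Spatio-Temporal Extremes:\\[1mm]
A Smoothness Threshold and Minimax Bounds}
\vskip 5mm
Claude. Autonomous unpublished manuscript
\vskip 6mm
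{\large\bf Abstract}
\end{center}

During a heat wave or a storm, the region above a critical threshold may split, merge or develop holes. We determine how far the non-parametric theory of within-cluster patterns of Oesting and Huser extends to such topological characteristics. We consider stationary time series of fields on $[0,1]^d$, $d\ge2$, that are regularly varying with index one and whose normalized fields are bounded in a H\"older norm of order $\nu>1$. For $\nu\ge d$, the probability of every topological pattern converges to the expression given by the tail process. For each $\nu<d$, we construct finitely dependent series with a common tail process whose splitting probability has any prescribed limit, or none. We then add a second-order condition with rate $u^{-\rho}$ and a short-range dependence condition. The minimax error for the splitting probability does not vanish for $\nu<d$, and it decays logarithmically for $\nu=d$. For $\nu>d$ and $\gamma=1-d/\nu$, it is of order $n^{-\rho\min\{\gamma,1/(2\rho+1)\}}$, up to a logarithmic factor when $\gamma=1/(2\rho+1)$. The ratio estimator, with its best deterministic threshold, has the strictly slower rate $n^{-\rho\gamma/(2\rho\gamma+1)}$. The faster rate is attained by an estimator that combines several thresholds and uses the values of $\rho$ and of the tail index. For $\nu>d$, recording the fields on a regular grid of $G$ sites adds an error of order $G^{1-\nu/d}$, and no other choice of sites improves this order.

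\newpage

\section{Introduction}

The impact of an environmental extreme event depends on the shape of the region it affects. A marine heat wave that breaks into separate patches, for instance, leaves refuges that a connected one does not. \citet{OH} proposed to describe the course of such events without a parametric model. They define a cluster as a run of consecutive fields whose risk functional exceeds a threshold $u$, apply a spatial risk measure $m$ to each exceedance region in the cluster, and study the ordinal pattern of the resulting values. Their approach builds on \citet{OS} and \citet{DM}, and pattern probabilities are estimated by ratios of counts.

The main example of a spatial risk measure in that work is the affected area, but the limit result, Proposition~4.2 there, is formulated for a general functional of the exceedance region. (Numbering refers to the version of December 2022.) It is therefore natural to apply the method to the number of patches or holes. Two difficulties then arise: (i) regular variation controls the fields only in the supremum norm, while arbitrarily small perturbations can create new patches, and (ii) even if the pattern probabilities converge, they may do so much more slowly than the fields themselves.

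Concerning (i), the geometry of exceedance regions has been studied for Gaussian-based threshold-stable models by \citet{DEO}. \citet{CDO26} work with stationary $C^2$ fields for which each fixed level is assumed to be almost surely regular. \citet[Appendix~A.3]{CDO24} give an asymptotically dependent field with small dense holes, which shows that a geometric summary can misrepresent tail dependence. \citet{FO} prove point process limits for spatio-temporal exceedances with general marks on a finite set of sites. We are not aware of a result identifying the smoothness from which on the tail process determines topological patterns.

Concerning (ii), optimal rates under second-order conditions go back to \citet{HW} for the tail index, and \citet{ZBMNW} obtain minimax bounds for spectral measures of linear factor models. In topological data analysis, \citet{BCKL} estimate persistence diagrams of H\"older regression functions. These results do not cover patterns in clusters of extremes. In the central limit theorem of \citet{OH}, the bias is assumed to be negligible.

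In this paper, we answer the following questions for fields on the $d$-dimensional cube:
\begin{itemize}
\item[(Q1)] How smooth must the fields be for the limit expressions to hold for topological risk measures?
\item[(Q2)] How accurately can the limits be estimated by any method?
\item[(Q3)] By how much can the ratio estimator be improved?
\item[(Q4)] What is lost when the fields are recorded at finitely many sites?
\end{itemize}
As an illustration, take planar fields with tail index one, under the second-order and dependence conditions of Section~\ref{sec:inference} with $\rho=1$. A Lipschitz bound on the gradients of the normalized fields suffices for the limit expressions, and no H\"older bound of lower order does (Q1). At this smoothness, the error of the best estimator for the probability that an event splits decays only logarithmically. With four bounded derivatives, the optimal error is of order $n^{-1/3}$ (Q2), whereas the ratio estimator achieves only $n^{-1/4}$ (Q3). To retain the optimal order, about $n^{1/3}$ sites are necessary and sufficient (Q4).

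The link to geometry is that, by regular variation, an extreme field is cut at an asymptotically independent and uniformly distributed level. What matters is thus the Lebesgue measure of the set of almost critical levels. Here we draw on classical work. The critical values form a null set for $C^d$ functions \citep{Morse} and for $C^{d-1,1}$ functions \citep{Bates}, and \citet{Yomdin} made Sard's theorem quantitative. Our examples are finite versions of the construction of \citet{Whitney}, in the additive form used by \citet{Grinberg}, to which we add small bumps. Our estimator counts only sufficiently high patches, as in \citet{PS} and \citet{BPPPSS}, and it uses the telescoping device of multilevel Monte Carlo methods \citep{Giles}. To the best of our knowledge, the resulting threshold for the limit theorem, the minimax bounds and the suboptimality of the ratio estimator are new.

Section~\ref{sec:regvar} fixes the framework. Section~\ref{sec:within} treats the existence of limits, Section~\ref{sec:inference} their estimation, and Section~\ref{sec:grid} gridded data. Section~\ref{sec:conclusion} discusses what remains open. All proofs are given in the Supplementary Material at the end.

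\section{Regular variation and smoothness of functional time series}\label{sec:regvar}

Let $S=[0,1]^d$ with $d\ge2$, let $C_+(S)$ be the set of nonnegative continuous functions on $S$, and write $\|\cdot\|$ for the supremum norm. For $\nu>1$ and $k=\lceil\nu\rceil-1$, put
$$
\|f\|_\nu=\max_{|a|\le k}\|\partial^af\|+\max_{|a|=k}\sup_{\bm s\ne\bm s'}
\frac{|\partial^af(\bm s)-\partial^af(\bm s')|}{|\bm s-\bm s'|^{\nu-k}},
\qquad \calH_M=\{f:\|f\|_\nu\le M\},
$$
where $\|f\|_\nu=\infty$ if the derivatives do not exist. Thus $\nu=d$ means that the derivatives of order $d-1$ are Lipschitz. The set $\calH_M$ is compact in the supremum norm.

Let $\{\bm X_t\}_{t\in\ZZ}$ be a stationary $C_+(S)$-valued time series that is regularly varying with index one; see \citet{BS} and \citet[Section~2]{OH}. Fix a cluster size $\ell\in\NN$ and define
$$
\bm W_t=(\bm X_{t-1},\ldots,\bm X_{t+\ell}),\qquad
R_t=\|\bm W_t\|=\max_{-1\le i\le\ell}\|\bm X_{t+i}\|,\qquad
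\bm\Omega_t=\bm W_t/R_t,
$$
the last one on the event $R_t>0$. Regular variation yields a probability measure $\sigma$ such that
\begin{equation}\label{eq:rv}
\mathcal L\big(u/R_0,\bm\Omega_0\mid R_0>u\big)\stackrel{u\to\infty}{\longrightarrow}\lambda\otimes\sigma\quad\text{weakly},
\end{equation}
where $\lambda$ is the uniform distribution on $(0,1)$. Pairs $(\eta,\bm\omega)$ are compared in the metric $\max\{|\eta-\eta'|,\|\bm\omega-\bm\omega'\|\}$. We write $E_u\varphi$ and $E_\infty\varphi$ for the integrals of a function $\varphi(\eta,\bm\omega)$ with respect to the two sides of \eqref{eq:rv}. Further, $\calK_M$ denotes the compact set of all $\bm\omega=(\omega_{-1},\ldots,\omega_\ell)$ of norm one with components in $\calH_M\cap C_+(S)$.

Clusters are defined by a positively homogeneous risk functional $r:C_+(S)\to[0,\infty)$ with $|r(f)-r(g)|\le\|f-g\|$, such as the spatial maximum, mean or median. A cluster of size $\ell$ starts at time $t$ if and only if $R_t>u$ and $\chi(u/R_t,\bm\Omega_t)=1$, where
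$$
\chi(\eta,\bm\omega)=\one\Big\{\max\{r(\omega_{-1}),r(\omega_\ell)\}\le\eta<\min_{0\le i<\ell}r(\omega_i)\Big\}.
$$
We always assume that $E_\infty\chi>0$. The letters $c$ and $C$ denote positive constants that depend only on $d,\nu,\ell,M$ and, from Section~\ref{sec:inference} on, the parameters $\rho$ and $L$. The symbol $\asymp$ means equality up to such constants.

\section{Within-cluster behavior of topological risk measures}\label{sec:within}

\subsection{General setting}

\begin{defi}
A map $m$ from the open subsets of $S$ to a measurable space is a \emph{topological risk measure} if it is invariant under homeomorphisms of $S$ and $(\eta,f)\mapsto m(\{f>\eta\})$ is measurable.
\end{defi}

Examples are the number $N$ of connected components, which we call patches, and the other Betti numbers. For a measurable set $B$, let
$$
I(\eta,\bm\omega)=\chi(\eta,\bm\omega)\,\one\big\{(m(\{\omega_i>\eta\}))_{i=0}^{\ell-1}\in B\big\},
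\qquad \theta_u=\frac{E_uI}{E_u\chi},\qquad \theta=\frac{E_\infty I}{E_\infty\chi}.
$$
We call $(\ell,r,m,B)$ a \emph{topological pattern}. The number $\theta_u$ is the probability that a cluster of $u$-exceedances of size $\ell$ shows the pattern. The number $\theta$ depends only on the tail process and is the limit expression considered by \citet{OH}.

All negative results concern the \emph{splitting pattern}, given by $\ell=2$, $r(f)=\|f\|$, $m=N$ and $B=\{(i,j):i<j\}$. This is the ordinal pattern $(1,2)$ for the number of patches.

\subsection{Stability of exceedance regions}

We first bound the measure of the set of levels at which a small perturbation can change the topology. For $\delta\in(0,1]$, put
$$
\gamma=1-\frac d\nu,\qquad
w(\delta)=\begin{cases}\delta^\gamma,&\nu>d,\\ \{\log(e/\delta)\}^{-1/6},&\nu=d.\end{cases}
$$

\begin{prop}\label{prop:stable}
Let $\nu\ge d$, $f\in\calH_M$ and $\delta\in(0,1]$. There is a compact set $U_\delta(f)\subset\RR$ of Lebesgue measure at most $Cw(\delta)$ with the following property. If $\eta\notin U_\delta(f)$, $|\eta'-\eta|\le\delta$, $g\in\calH_M$ and $\|g-f\|\le\delta$, then some homeomorphism of $S$ maps $\{f>\eta\}$ onto $\{g>\eta'\}$.
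\end{prop}

For $\nu>d$, the bound on the measure is Yomdin's estimate for near-critical values. For $\nu=d$, it is a quantitative form of Bates' theorem, which we obtain from a square function estimate in the spirit of \citet{Dorronsoro}.

In the opposite direction, we use a monotone staircase with many plateaus at equally spaced heights. A bump that is one step high creates an additional patch at all levels between its plateau and the next one.

\begin{prop}\label{prop:stairs}
Let $\nu>1$, $J\in\NN$, $Q=2^{dJ}-1$ and
$$
h=h_J=\Big(2^J+\sum_{j=0}^{J-1}2^{J-1-j}\,2^{jd/\nu}\Big)^{-1}.
$$
There are disjoint closed cubes $T_0,\ldots,T_{Q-1}\subset S$ such that, for all $\varepsilon\in(0,1/Q]$ and $\Lambda\subset\{0,\ldots,Q-1\}$, there exist $C^\infty$ functions $f,g\in C_+(S)$ with the following properties:
\begin{itemize}
\item[(i)] $\|f\|=\|g\|=1$, $\|f-g\|\le\varepsilon$, and $f=g$ outside $\bigcup_{q\in\Lambda}T_q$;
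\item[(ii)] $\|f-1\|_\nu+\|g-1\|_\nu\le C\varepsilon h^{-\nu}$, where $C$ depends only on $d$ and $\nu$;
\item[(iii)] $f$ is nondecreasing in each coordinate, and $N(\{f>\eta\})=1$ for all $\eta<1$;
\item[(iv)] $N(\{g>\eta\})=2$ if $\eta\in[1-(Q-q)\varepsilon,\,1-(Q-q-1)\varepsilon)$ for some $q\in\Lambda$, and $N(\{g>\eta\})=1$ for all other $\eta<1$.
\end{itemize}
\end{prop}

With $\varepsilon\asymp h^\nu$ and all bumps present, the H\"older norms stay bounded and the two functions have different numbers of patches on a set of levels of measure $Q\varepsilon$. Summing the geometric series gives
\begin{equation}\label{eq:range}
Qh^\nu\le2^d,\qquad
Qh^\nu\asymp\begin{cases}1,&\nu<d,\\ J^{-d},&\nu=d,\\ 2^{-J(\nu-d)},&\nu>d.\end{cases}
\end{equation}
For $\nu>d$, this means $Q\varepsilon\asymp\varepsilon^\gamma$, which matches Proposition~\ref{prop:stable}.

\subsection{Limit expressions and their failure}

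\begin{thm}\label{thm:limit}
\begin{itemize}
\item[(a)] In the setting of Section~\ref{sec:regvar}, assume that
$$
\lim_{M\to\infty}\limsup_{u\to\infty}\PP\Big(\max_{-1\le i\le\ell}\|\bm X_i\|_d>MR_0\,\Big|\,R_0>u\Big)=0.
$$
Then $\theta_u\to\theta$ for every topological pattern.
\item[(b)] Let $1<\nu<d$. There are $M<\infty$ and a spectral tail process $\bm\Theta$ with the following property. For every measurable $\pi:[1,\infty)\to[0,1]$, there is a stationary, finitely dependent series of $C^\infty$ fields, regularly varying with index one and spectral tail process $\bm\Theta$, such that $\|\bm X_0\|_\nu\le M\|\bm X_0\|$ a.s.\ and the splitting pattern satisfies
$$
\theta=0,\qquad\theta_u=\int_0^1\pi(u/\eta)\dd\eta,\quad u\ge1.
$$
\end{itemize}
\end{thm}

Part (a) requires neither a continuity condition on the tail process nor nondegenerate critical points. In part (b), constant functions $\pi$ produce every limit in $[0,1]$. For $\pi\equiv1$, every cluster splits at every threshold, although the tail process never does. For $\pi(z)=\sin^2(\log\log(ez))$, dominated convergence gives $\theta_u-\pi(u)\to0$, so the limit points of $\theta_u$ fill $[0,1]$.

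\begin{rem}
Proposition~4.2 of \citet{OH} assumes that the joint law of the variables $m(\{\bm\Theta_i>\eta\})$ is continuous in $\eta$. For general $m$, this assumption is not sufficient. A variant of part (b), given after its proof, satisfies all hypotheses of that proposition, but the probability in question equals one and the asserted limit is zero.

The joint law of the affected areas is not subject to this problem. Indeed, let $m$ be real-valued and nondecreasing under inclusion. Then $\one\{m(\{f>\eta\})>x\}$ is monotone in $\eta$, and the level at which it jumps is a $1$-Lipschitz function of $f$. If $B$ is a product of half-lines $(x_i,\infty)$, then $I$ is therefore continuous almost everywhere, and $\theta_u\to\theta$ follows from \eqref{eq:rv} alone.
\end{rem}

\section{Inference for limit distributions}\label{sec:inference}

\subsection{Lower bounds for arbitrary estimators}

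We now observe $\bm X_0,\ldots,\bm X_{n+\ell}$, that is, the windows $\bm W_1,\ldots,\bm W_n$, where $n\ge5$. Fix $\nu>1$, $\rho>0$, $M\ge2$ and $L\ge17$. Let $\calP$ be the class of all series as in Section~\ref{sec:regvar} that satisfy the following condition.

\begin{condition}[P]
For all $u\ge1$:
\begin{itemize}
\item[(P1)] $L^{-1}\le u\,\PP(R_0>u)\le L$ and $E_\infty\chi\ge L^{-1}$;
\item[(P2)] $\|\bm X_0\|_\nu\le M\|\bm X_0\|$ a.s.;
\item[(P3)] the two sides of \eqref{eq:rv} can be coupled so that their distance exceeds $Lu^{-\rho}$ with probability at most $Lu^{-\rho}$;
\item[(P4)] $\Var\big(\sum_{t=1}^k\varphi(\bm W_t)\one\{R_t>u\}\big)\le Lk\,\PP(R_0>u)$ for all $k\in\NN$ and all measurable $\varphi$ with $|\varphi|\le1$.
\end{itemize}
\end{condition}

By \citet{Strassen}, the second-order condition (P3) amounts to a rate $u^{-\rho}$ for \eqref{eq:rv} in the Prokhorov metric. Condition (P4) holds with some $L$ if, for example, the maximal correlation coefficients of the series are summable. For $\nu>d$, put
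$$
\psi_n=n^{-\rho\min\{\gamma,\,1/(2\rho+1)\}}.
$$

\begin{thm}\label{thm:lower}
For the splitting pattern and every estimator $\widehat\theta$,
$$
\sup_{\calP}\EE|\widehat\theta-\theta|\ \ge\
\begin{cases}c,&1<\nu<d,\\ c\,(\log n)^{-d},&\nu=d,\\ c\,\psi_n,&\nu>d.\end{cases}
$$
The bounds remain valid if the supremum is restricted to finitely dependent series of $C^\infty$ fields.
\end{thm}

In particular, stronger mixing assumptions cannot remove these obstructions.

\subsection{The ratio estimator}

With the convention that a quotient with vanishing denominator is zero, define
$$
\widehat E_u\varphi=\frac{\sum_{t=1}^n\varphi(u/R_t,\bm\Omega_t)\one\{R_t>u\}}{\sum_{t=1}^n\one\{R_t>u\}}.
$$
The ratio estimator of \citet{OH} is $\widehat R_{n,u}=\widehat E_uI/\widehat E_u\chi$, the proportion of observed clusters of size $\ell$ that show the pattern.

\begin{thm}\label{thm:ratio}
For $\nu\ge d$, every topological pattern and every $u\ge1$,
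$$
\sup_{\calP}\EE|\widehat R_{n,u}-\theta|\le C\big\{w(u^{-\rho})+\sqrt{u/n}\big\}.
$$
For $\nu>d$ and the splitting pattern, the best deterministic threshold gives
$$
\inf_{u\ge1}\sup_{\calP}\EE|\widehat R_{n,u}-\theta|\asymp n^{-\rho\gamma/(2\rho\gamma+1)}.
$$
\end{thm}

For $\nu=d$, the choice $u=\sqrt n$ shows that the minimax error for the splitting pattern lies between $c(\log n)^{-d}$ and $C(\log n)^{-1/6}$. For every $\nu>d$, the rate of the ratio estimator exceeds $\psi_n$ by a positive power of $n$. We show next that this gap is due to the estimator.

\subsection{An estimator based on several thresholds}

Prominent patches can be read reliably from moderately extreme events. Shallow ones require the few most extreme events, but they also contribute little to $\theta$. We therefore use a different threshold for each scale.

Let $\nu>d$. Integrating out the level, put
$$
F(\bm\omega)=\int_0^1I(\eta,\bm\omega)\dd\eta,\qquad
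\bar\chi(\bm\omega)=\int_0^1\chi(\eta,\bm\omega)\dd\eta,
$$
so that $\theta=E_\infty F/E_\infty\bar\chi$. For $\delta\in(0,1]$, we approximate $F$ in one of two ways.
\begin{itemize}
\item For any topological risk measure, let $F_\delta(\bm\omega)=\inf_{\bm\omega'\in\calK_M}\{F(\bm\omega')+\delta^{\gamma-1}\|\bm\omega-\bm\omega'\|\}$.
\item For $m=N$, define $F_\delta$ like $F$, but count only those patches of $\{\omega_i>\eta\}$ in which $\omega_i$ exceeds $\eta+\delta$ somewhere. This explicit choice involves neither $\nu$ nor $M$.
\end{itemize}

\begin{prop}\label{prop:approx}
Let $\nu>d$. For both choices, all $\delta\in(0,1]$ and all $\bm\omega,\bm\omega'\in\calK_M$,
$$
|F_\delta(\bm\omega)-F(\bm\omega)|\le C\delta^\gamma,\qquad
|F_\delta(\bm\omega)-F_\delta(\bm\omega')|\le C\delta^{\gamma-1}\|\bm\omega-\bm\omega'\|.
$$
\end{prop}

Let $\Delta_0=F_1$ and $\Delta_j=F_{2^{-j}}-F_{2^{1-j}}$ for $j\ge1$. With $u_j=(4^jn)^{1/(2\rho+1)}$ and $j_n=\lceil\rho\log_2n\rceil$, define $\widehat\theta_n$ as the point of $[0,1]$ closest to
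\begin{equation}\label{eq:estimator}
\frac{\sum_{j=0}^{j_n}\widehat E_{u_j}\Delta_j}{\widehat E_{u_0}\bar\chi}.
\end{equation}

\begin{thm}\label{thm:upper}
For $\nu>d$ and every topological pattern,
$$
\sup_{\calP}\EE|\widehat\theta_n-\theta|\le C\psi_n^*,\qquad
\psi_n^*=\begin{cases}\psi_n,&\gamma\ne1/(2\rho+1),\\ \psi_n\log n,&\gamma=1/(2\rho+1).\end{cases}
$$
\end{thm}

Together with Theorem~\ref{thm:lower}, this reveals a second transition at $\nu=d\{1+1/(2\rho)\}$. Above it, topological patterns can be estimated at the rate $n^{-\rho/(2\rho+1)}$ familiar from tail index estimation. Between $d$ and this value, the optimal rate for the splitting pattern is $n^{-\rho(1-d/\nu)}$.

\section{Inference from gridded data}\label{sec:grid}

Data such as the sea surface temperatures analyzed by \citet{OH} are available at finitely many sites. Patches may then hide between the sites, and a longer record does not compensate for this.

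\begin{prop}\label{prop:grid}
Let $\nu>d$, and suppose that the fields are recorded only at $G$ fixed sites.
\begin{itemize}
\item[(a)] For the splitting pattern and any choice of sites, every estimator satisfies
$$\sup_{\calP}\EE|\widehat\theta-\theta|\ge c\,(\psi_n+G^{1-\nu/d}).$$
\item[(b)] If the sites form the grid $\{0,1/k,\ldots,1\}^d$, then for every topological pattern there is an estimator with
$$\sup_{\calP}\EE|\widehat\theta-\theta|\le C(\psi_n^*+G^{1-\nu/d}).$$
\end{itemize}
\end{prop}

\section{Conclusion}\label{sec:conclusion}

On the H\"older scale, the limit theory for within-cluster patterns extends to all topological risk measures exactly when the smoothness is at least the spatial dimension. Above this value, and under Condition (P), the ratio estimator of the splitting probability can be improved by a power of the sample size, and we have determined the best possible power.

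Two logarithmic gaps remain: the exponent of $\log n$ at $\nu=d$, and the factor $\log n$ at $\gamma=1/(2\rho+1)$. Our bounds are worst-case statements over smoothness classes, so particular rough models may behave better. The improved estimator uses the tail index and the parameter $\rho$, and we have not examined its finite-sample behavior. Adaptation to these two parameters would be a useful next step.

\section*{Supplementary Materials}

The proofs of all results follow the references, in the order of their statement.

\newpage
\appendix
\section*{Supplementary Material}

\subsection*{Proof of Proposition \ref{prop:stable}}

We use the quantitative Sard theorem for polynomials (\citealp{Yomdin}; \citealp[Chapter~1]{YC}):
\begin{itemize}
\item[(Y)] If $p$ is a polynomial of degree at most $D$ on $\RR^k$, $T$ is a cube of side $h$ and $a>0$, then $\{p(\bm s):\bm s\in T,\ h|\nabla p(\bm s)|\le a\}$ can be covered by $C(k,D)$ intervals of length $a$.
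\end{itemize}
We also use the interpolation inequality
\begin{equation}\label{eq:interp}
\|\phi\|+\|\nabla\phi\|\le C\Big(t^{-1}\min\big\{\|\phi\|,\,t^{-d/2}\|\phi\|_{L^2(S)}\big\}+t^{\nu-1}\|\phi\|_\nu\Big),\qquad 0<t\le1.
\end{equation}
It follows by replacing $\phi$ with a Taylor polynomial on each subcube of side $t$ and using the equivalence of norms on polynomials of bounded degree. With $t=\delta^{1/\nu}$, it gives $\|\nabla(g-f)\|\le C_1\delta^{1-1/\nu}$ for all $g$ as in the proposition.

For a closed face $\Phi$ of $S$, including $S$ itself and the vertices, let $\nabla_\Phi$ be the gradient along $\Phi$, which is zero for a vertex. Define the compact set
$$
U_\delta(f)=\bigcup_\Phi\big\{\eta\in\RR:\ |f(\bm s)-\eta|\le2\delta\text{ and }|\nabla_\Phi f(\bm s)|\le C_1\delta^{1-1/\nu}\text{ for some }\bm s\in\Phi\big\}.
$$

\emph{Step 1: the homeomorphism.} Let $\eta\notin U_\delta(f)$, and put $\phi=g-f+\eta-\eta'$ and $H_\tau=f+\tau\phi$ for $\tau\in[0,1]$. Then $\|\phi\|\le2\delta$ and $\{H_1>\eta\}=\{g>\eta'\}$. The function
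$$
\Gamma_\tau(\bm s)=\sum_{i=1}^ds_i(1-s_i)\{\partial_iH_\tau(\bm s)\}^2
$$
vanishes if and only if $\nabla_\Phi H_\tau(\bm s)=0$ for the smallest face $\Phi$ containing $\bm s$. Since $\eta\notin U_\delta(f)$, this cannot happen where $H_\tau(\bm s)=\eta$. By compactness, there is $a>0$ such that $\Gamma_\tau(\bm s)\ge a$ whenever $|H_\tau(\bm s)-\eta|\le a$. Consider the time-dependent vector field with components
$$
-\frac{\phi(\bm s)\,s_i(1-s_i)\,\partial_iH_\tau(\bm s)}{\max\{\Gamma_\tau(\bm s),a\}},\qquad i=1,\ldots,d.
$$
It is Lipschitz because $\nu\ge2$, and it is tangent to all faces. Its flow therefore consists of homeomorphisms of $S$. Along a trajectory,
$$
\frac{\mathrm d}{\mathrm d\tau}H_\tau(\bm s(\tau))=\phi\,\Big(1-\frac{\Gamma_\tau}{\max\{\Gamma_\tau,a\}}\Big),
$$
which is zero whenever $|H_\tau-\eta|\le a$. Hence $H_\tau-\eta$ vanishes along a trajectory either always or never, and its sign is preserved. The time-one map is the required homeomorphism.

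\emph{Step 2: the contribution of a face.} A vertex contributes measure $4\delta$ to $U_\delta(f)$. Let $T$ be a cube of side $h$ in a face $\Phi$ of dimension $k\ge1$. Suppose that a polynomial $p$ of degree at most $\lceil\nu\rceil$ satisfies $|f-p|+h|\nabla_\Phi(f-p)|\le e_T$ on $T$. If $\bm s\in T$ contributes the level $\eta$, then
$$
|p(\bm s)-\eta|\le e_T+2\delta,\qquad h|\nabla_\Phi p(\bm s)|\le e_T+C_1h\delta^{1-1/\nu}.
$$
By (Y), the levels contributed by $T$ have measure at most
\begin{equation}\label{eq:cube}
C\big(e_T+h\delta^{1-1/\nu}+\delta\big).
\end{equation}
Divide $\Phi$ into cubes of side $h=1/\lceil\delta^{-1/\nu}\rceil$ and use Taylor polynomials, for which $e_T\le Ch^\nu$. Then $\Phi$ contributes at most $C\delta^{1-k/\nu}$. This is at most $Cw(\delta)$ unless $k=d=\nu$.

\emph{Step 3: the case $k=d=\nu$.} For a dyadic cube $T\subset S$ of side $h$, let $P_T$ be the $L^2(T)$-projection onto the polynomials of degree at most $d$. Let $\phi_T$ be the function $h^{-d}(f-P_Tf)$, transported from $T$ to $S$ by translation and dilation, and put $\beta_T=\|\phi_T\|_{L^2(S)}$. Subtracting a Taylor polynomial of degree $d-1$ from $f$ does not change $\phi_T$, so $\|\phi_T\|_d\le C$. If $\beta_T>0$, apply \eqref{eq:interp} with $t=\min\{1,\beta_T^{2/(3d)}\}$. As $2(d-1)/(3d)\ge1/3$, this shows that $p=P_Tf$ is admissible in Step~2 with
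$$
e_T\le Ch^d\beta_T^{1/3}.
$$
The same is trivially true if $\beta_T=0$.

Extend $f$ to $\RR^d$ with Sobolev norm $\|f\|_{W^{d,2}}\le C$. For given $h$, split the extension into its parts with frequencies $|\xi|\le1/h$ and $|\xi|>1/h$. For the first part, use the Poincar\'e inequality $\|v-P_Tv\|_{L^2(T)}\le Ch^{d+1}\|\nabla^{d+1}v\|_{L^2(T)}$. For the second, use $\|v-P_Tv\|_{L^2(T)}\le\|v\|_{L^2(T)}$. Summing over the cubes of side $h$ and applying Plancherel's theorem gives
$$
\Sigma_h:=\sum_Th^d\beta_T^2=h^{-2d}\sum_T\|f-P_Tf\|_{L^2(T)}^2
\le C\int h^{-2d}\min\{1,(h|\xi|)^{2d+2}\}\,|\hat f(\xi)|^2\dd\xi.
$$
The sum of $h^{-2d}\min\{1,(h|\xi|)^{2d+2}\}$ over dyadic $h$ is at most $C|\xi|^{2d}$. Hence $\sum_h\Sigma_h\le C$. There are at least $c\log(e/\delta)$ dyadic numbers $h\in[\delta^{1/(2d)},1]$, so one of them satisfies $\Sigma_h\le C/\log(e/\delta)$. For this $h$, we sum \eqref{eq:cube} over $T$ and use Jensen's inequality, which bounds the contribution of $\Phi=S$ by
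$$
C\big(\Sigma_h^{1/6}+h^{1-d}\delta^{1-1/d}+h^{-d}\delta\big)\le C\big(\Sigma_h^{1/6}+\delta^{1/4}\big)\le Cw(\delta).
$$
\qed

\subsection*{Proof of Proposition \ref{prop:stairs}}

For an integer $i=\sum_{j<J}x_j2^j$ with binary digits $x_j$, put $v(i)=\sum_{j<J}x_j2^{dj}$. If $2^j$ is the largest power of two dividing $i\ge1$, then
$$
0<v(i)-v(i-1)=2^{dj}-\sum_{l<j}2^{dl}\le2^{dj}.
$$
There are $2^{J-1-j}$ such $i<2^J$. Place closed intervals of length $h$, the plateaus, from left to right and number them $0,\ldots,2^J-1$. Between plateaus $i-1$ and $i$, leave a gap of length $h2^{jd/\nu}$ with $j$ as above. By the definition of $h$, plateaus and gaps exactly fill $[0,1]$.

Let $\Psi=h^\nu v(i)$ on plateau $i$. On each gap, interpolate by a rescaled copy of one fixed nondecreasing $C^\infty$ function that is constant near both endpoints. On a gap of length $l$, the increment of $\Psi$ is at most $l^\nu$. With $k=\lceil\nu\rceil-1\ge1$, we therefore have $|\Psi^{(a)}|\le Cl^{\nu-a}$ on this gap for $1\le a\le k+1$. Thus $\Psi^{(k)}$ is $(\nu-k)$-H\"older with constant $C$ on each gap. It vanishes on the plateaus, so it is $(\nu-k)$-H\"older with constant $2C$ on $[0,1]$. Moreover, $\|\Psi\|\le Qh^\nu\le2^d$. Hence $\|\Psi\|_\nu\le C$. Define
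$$
f(\bm s)=1-Q\varepsilon+\varepsilon h^{-\nu}\sum_{a=1}^d2^{a-1}\Psi(s_a).
$$
The number $\sum_a2^{a-1}v(i_a)$ is obtained by interlacing the binary digits of $i_1,\ldots,i_d$, so it takes each value in $\{0,\ldots,Q\}$ exactly once. We may therefore label the products of plateaus as $T_0,\ldots,T_Q$ in such a way that $f=1-(Q-q)\varepsilon$ on $T_q$. The function $f$ is nondecreasing in each coordinate, with minimum $1-Q\varepsilon\ge0$ and maximum one. For $\eta<1$, the set $\{f>\eta\}$ is star-shaped with respect to $(1,\ldots,1)$. This proves (iii).

Let $\zeta\ge0$ be a $C^\infty$ function supported in the interior of $S$, radial and nonincreasing about the center of $S$, with maximum one. Let $\zeta_q$ be its rescaled copy on $T_q$, and put
$$
g=f+\varepsilon\sum_{q\in\Lambda}\zeta_q.
$$
Then (i) holds. The bumps have disjoint supports, so the argument used for $\Psi$ gives $\|\sum_q\zeta_q\|_\nu\le Ch^{-\nu}$. Together with $Q\le2^dh^{-\nu}$, this proves (ii).

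For (iv), let $1-(Q-q)\varepsilon\le\eta<1-(Q-q-1)\varepsilon$. On the cubes $T_{q'}$ with $q'<q$ we have $g\le\eta$, and on those with $q'>q$ we have $f>\eta$. Hence $\{g>\eta\}=\{f>\eta\}$ if $q\notin\Lambda$. If $q\in\Lambda$, then $\{g>\eta\}$ is the disjoint union of $\{f>\eta\}$ and a nonempty open ball in $T_q$. Finally, $\{g>\eta\}=S$ for $\eta<1-Q\varepsilon$. \qed

\subsection*{A family of finitely dependent series}

All our examples have the following form, with $\ell=2$ and $r=\|\cdot\|$. A \emph{profile} is a measurable map $b$ from $[1,\infty]\times[0,1]$ to $\{f\in\calH_M\cap C_+(S):\|f\|=1\}$ such that, for $V$ uniform on $[0,1]$,
\begin{equation}\label{eq:profile}
\PP\big(\|b(z,V)-b(\infty,V)\|>z^{-\rho}\big)\le z^{-\rho},\qquad 1\le z<\infty.
\end{equation}
Let $\xi_j,Z_j,V_j$, $j\in\ZZ$, be independent, where $\xi_j$ is Bernoulli$(1/2)$, $\PP(Z_j>z)=1/z$ for $z\ge1$, and $V_j$ is uniform. Put
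\begin{equation}\label{eq:storm}
A_j=\xi_j\prod_{i=1}^4(1-\xi_{j-i}),\qquad
\bm X_t=A_tZ_t\one_S+A_{t-1}Z_{t-1}\,b(Z_{t-1},V_{t-1}).
\end{equation}
We say that a storm starts at $j$ if $A_j=1$. A storm lasts for two time steps, and starting times are at least five steps apart. The series is stationary and finitely dependent.

For any finite set of indices, the probability that two of the $Z_j$ exceed $u^{2/3}$ is $o(1/u)$. Thus only one storm contributes in the limit, and \eqref{eq:profile} shows that the series is regularly varying with index one. With probability $1/2$ each, either $(\bm\Theta_0,\bm\Theta_1)$ or $(\bm\Theta_{-1},\bm\Theta_0)$ equals $(\one_S,b(\infty,V))$, and all other $\bm\Theta_t$ vanish.

The window $\bm W_0$ meets at most one storm, which starts at some $j\in\{-2,\ldots,2\}$, and then $R_0=Z_j$. Hence $\PP(R_0>u)=5/(32u)$ for $u\ge1$. Given $R_0>u$, the variables $j$, $u/Z_j$ and $V_j$ are independent and uniform, and $\chi=1$ exactly if $j=0$. This gives (P1) with $E_\infty\chi=1/5$, and (P2) is clear. Replacing $b(Z_j,V_j)$ by $b(\infty,V_j)$ provides the coupling in (P3). Windows at least nine steps apart are independent, so (P4) holds with constant $17$.

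Thus every profile defines a member of $\calP$. For the splitting pattern,
\begin{equation}\label{eq:stormtheta}
\theta_u=\int_0^1\PP\big(N(\{b(u/\eta,V)>\eta\})\ge2\big)\dd\eta,\qquad
\theta=\int_0^1\PP\big(N(\{b(\infty,V)>\eta\})\ge2\big)\dd\eta.
\end{equation}

\subsection*{Proof of Theorem \ref{thm:limit}}

(a) We first derive a bound for general $\nu\ge d$. Let $D_\delta$ be the set of points of $(0,1)\times\calK_M$ that lie at distance less than $\delta$ from a point of this space with a different value of $(I,\chi)$. This set is Borel, because $(I,\chi)$ takes finitely many values and $\delta$-neighborhoods are open. By Proposition~\ref{prop:stable} and the Lipschitz property of $r$, its section at $\bm\omega$ is contained in
\begin{equation}\label{eq:section}
\bigcup_{i=0}^{\ell-1}U_\delta(\omega_i)\ \cup\ \bigcup_{i=-1}^{\ell}[r(\omega_i)-\delta,r(\omega_i)+\delta].
\end{equation}
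Hence $(\lambda\otimes\sigma)(D_\delta)\le Cw(\delta)$. Suppose that the two sides of \eqref{eq:rv} are coupled so that their distance is less than $\delta$ with probability at least $1-\delta$. Then
\begin{equation}\label{eq:bias}
|E_uI-E_\infty I|+|E_u\chi-E_\infty\chi|\le Cw(\delta)+2\sigma(\calK_M^c)+2\PP(\bm\Omega_0\notin\calK_M\mid R_0>u).
\end{equation}
Now take $\nu=d$. By \eqref{eq:rv} and Strassen's theorem, such a coupling exists for each fixed $\delta$ and all large $u$. As $\calK_M$ is closed, $\sigma(\calK_M^c)\le\liminf_u\PP(\bm\Omega_0\notin\calK_M\mid R_0>u)$. The claim follows on letting $u\to\infty$, then $\delta\to0$, and then $M\to\infty$.

(b) Let $f_J,g_J$ be the functions from Proposition~\ref{prop:stairs} with $\varepsilon=1/Q$ and $\Lambda=\{0,\ldots,Q-1\}$. Since $\nu<d$, \eqref{eq:range} shows that they all lie in $\calH_M$ for one $M\ge2$. For all $\eta\in[0,1)$, we have $N(\{f_J>\eta\})=1$ and $N(\{g_J>\eta\})=2$. By compactness, and since $\|f_J-g_J\|\to0$, both sequences converge uniformly along a subsequence to the same $f_\infty\in\calH_M$. This limit has norm one and is nondecreasing in each coordinate, so $N(\{f_\infty>\eta\})=1$ for all $\eta<1$.

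Fix any $\rho>0$. Let $J(z)$ be the smallest index for which $f_J$ and $g_J$ are both within $z^{-\rho}$ of $f_\infty$. Put $b(\infty,v)=f_\infty$ and, for finite $z$, let $b(z,v)=g_{J(z)}$ if $v\le\pi(z)$ and $b(z,v)=f_{J(z)}$ otherwise. This is a profile whose spectral tail process does not depend on $\pi$, and \eqref{eq:stormtheta} gives the claim. \qed

\medskip
For the variant announced after the theorem, take $\pi\equiv1$ and replace $\one_S$ in \eqref{eq:storm} by $b(Z_t,V_t)$. Let $m$ equal one on disconnected sets and zero on all other sets, including the empty set, and let $B=(1/2,3/2)^2$. Each $\bm\Theta_i$ equals $f_\infty$ or zero. Hence $m(\{\bm\Theta_i>\eta\})=0$ for all $i$ and $\eta$, and the continuity and boundary conditions in Proposition~4.2 of \citet{OH} hold, with asserted limit zero. However, both exceedance regions of every cluster are disconnected, for every $u\ge1$.

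\subsection*{Proof of Theorem \ref{thm:lower}}

In Proposition~\ref{prop:stairs}, take $\varepsilon=\varepsilon_J=\kappa h_J^\nu$, where the constant $\kappa\le2^{-d-1}$ is so small that $f,g\in\calH_2$. For $\delta\in(0,1]$, let $J$ be the smallest index with $\varepsilon_J\le\delta$, and denote the functions for $\Lambda=\{0,\ldots,Q-1\}$ by $f^\delta$ and $g^\delta$. Then $\|f^\delta-g^\delta\|\le\delta$, and $\{g^\delta>\eta\}$ is disconnected exactly for $\eta\in[1-a_\delta,1)$, where $a_\delta=Q\varepsilon_J\le1/2$. Since $h_J\le2^{-J}$, the minimality of $J$ gives $2^{-J\nu}\ge c\delta$. By \eqref{eq:range},
\begin{equation}\label{eq:adelta}
a_\delta\ge\begin{cases}c,&\nu<d,\\ c\{\log(e/\delta)\}^{-d},&\nu=d,\\ c\,\delta^\gamma,&\nu>d.\end{cases}
\end{equation}
We use Le Cam's two-point bound. If the laws of the data under two models have total variation distance at most $1/2$, then every estimator has mean absolute error at least $|\theta^{(1)}-\theta^{(0)}|/4$ under one of them. For the series \eqref{eq:storm}, the data are a function of $(\xi_j)$ and of the $n+4$ independent pairs $(Z_j,b(Z_j,V_j))$, $-1\le j\le n+2$.

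\emph{First pair of models.} Let $z_0=2(n+4)$ and $\delta=z_0^{-\rho}$. Compare the constant profile $f^\delta$ with the profile that equals $f^\delta$ for $z\le z_0$ and $g^\delta$ for $z>z_0$. The latter satisfies \eqref{eq:profile}, because $\delta\le z^{-\rho}$ for $z\le z_0$. The two data sets coincide unless some $Z_j$ exceeds $z_0$, which has probability at most $1/2$. The values of $\theta$ are $0$ and $a_\delta$. By \eqref{eq:adelta}, this proves the theorem for $\nu\le d$ and gives the lower bound $cn^{-\rho\gamma}$ for $\nu>d$.

\emph{Second pair of models.} This is the classical argument of \citet{HW}. Let $z_0=(n+4)^{1/(2\rho+1)}$ and $x=z_0^{-\rho}/4$. For $i=0,1$, let $b_i(z,v)=g^1$ if $v\le1/2+ix\one\{z>z_0\}$, and $b_i(z,v)=f^1$ otherwise. Both maps satisfy \eqref{eq:profile}, and the values of $\theta$ differ by $xa_1$. The Kullback--Leibler divergence of the data under $b_1$ from those under $b_0$ is at most $(n+4)z_0^{-1}\cdot4x^2=1/4$. By Pinsker's inequality, the total variation distance is below $1/2$. This gives the lower bound $cn^{-\rho/(2\rho+1)}$. \qed

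\subsection*{Proof of Theorem \ref{thm:ratio}}

\emph{Upper bound.} For bounded $\varphi$, put
$$
Y_\varphi=\frac1{n\PP(R_0>u)}\sum_{t=1}^n\varphi(u/R_t,\bm\Omega_t)\one\{R_t>u\}.
$$
Then $\EE Y_\varphi=E_u\varphi$ and $Y_\varphi=Y_1\widehat E_u\varphi$, so that $|\widehat E_u\varphi-Y_\varphi|\le\|\varphi\|\,|1-Y_1|$. By (P4) and (P1),
\begin{equation}\label{eq:stoch}
\EE|\widehat E_u\varphi-E_u\varphi|\le2L\|\varphi\|\sqrt{u/n}.
\end{equation}
Next, let $x\in\RR$ and $y\ge0$, and let $\vartheta$ be the point of $[0,1]$ closest to $x/y$. Then
\begin{equation}\label{eq:quotient}
|\vartheta-\theta|\le2L\big(|x-E_\infty I|+|y-E_\infty\chi|\big).
\end{equation}
Indeed, for $y\ge1/(2L)$ this follows from $x/y-\theta=\{(x-E_\infty I)-\theta(y-E_\infty\chi)\}/y$. For smaller $y$, the right-hand side is at least one.

Under (P2), the last two terms in \eqref{eq:bias} vanish. If $\delta=2Lu^{-\rho}\le1$, then (P3) allows us to apply \eqref{eq:bias} with this $\delta$, and $w(\delta)\le Cw(u^{-\rho})$. Combining this with \eqref{eq:stoch} and \eqref{eq:quotient} proves the first claim. If $\delta>1$, the claim is trivial. For $\nu>d$, the threshold $u^*=n^{1/(2\rho\gamma+1)}$ gives the stated rate.

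\emph{Lower bound.} For the series \eqref{eq:storm}, the number of observed clusters is $K=\sum_{j=1}^nA_j\one\{Z_j>u\}$. Given $K$, the number of clusters that split is binomial with parameters $K$ and $\theta_u$.

If $u\ge u^*$, take the constant profile $g^1$, for which $\theta_u=\theta=a_1\in(0,1/2]$. The mean absolute deviation of a binomial proportion with $k$ trials and this fixed success probability is at least $c(1+k)^{-1/2}$. By our convention, this includes $k=0$. Jensen's inequality gives
$$
\EE|\widehat R_{n,u}-\theta|\ge c(1+n/u)^{-1/2}\ge c\sqrt{u^*/n}.
$$

If $1\le u\le u^*$, let $\delta=(2u)^{-\rho}$ and take the profile that equals $g^\delta$ for $z\le2u$ and $f^\delta$ for $z>2u$. It satisfies \eqref{eq:profile}. By \eqref{eq:stormtheta} and $a_\delta\le1/2$, we have $\theta=0$ and $\theta_u=a_\delta$. The summands of $K$ with $j=5,10,\ldots$ are independent, and $u\le n$. Hence $\PP(K\ge1)\ge1-\exp\{-\lfloor n/5\rfloor/(32u)\}\ge c$, and
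$$
\EE|\widehat R_{n,u}-\theta|=a_\delta\,\PP(K\ge1)\ge c\,(u^*)^{-\rho\gamma}.
$$
Both bounds are of order $n^{-\rho\gamma/(2\rho\gamma+1)}$. \qed

\subsection*{Proof of Proposition \ref{prop:approx}}

Let $\varepsilon=\|\bm\omega-\bm\omega'\|\in(0,1]$. The functions $I(\cdot,\bm\omega)$ and $I(\cdot,\bm\omega')$ agree outside the set \eqref{eq:section} with $\varepsilon$ in place of $\delta$. Hence
\begin{equation}\label{eq:holder}
|F(\bm\omega)-F(\bm\omega')|\le C\varepsilon^\gamma.
\end{equation}
For the first choice of $F_\delta$, the Lipschitz bound holds by construction, and \eqref{eq:holder} gives $0\le F-F_\delta\le\sup_{x\ge0}(Cx^\gamma-\delta^{\gamma-1}x)\le C\delta^\gamma$.

For the second choice and $x\le y$, let $N(f;x,y)$ be the number of patches of $\{f>x\}$ in which $f$ exceeds $y$. Let $f\in\calH_M$. If $N(f;\eta,\eta+\delta)\ne N(\{f>\eta\})$, then $f$ has a local maximum on $S$ with value in $(\eta,\eta+\delta]$, so $\eta\in U_\delta(f)$. This proves $|F_\delta-F|\le C\delta^\gamma$. Together with \eqref{eq:holder}, it also proves the Lipschitz bound for $\varepsilon>\delta/4$. For $\varepsilon\le\delta/4$, we count prominent maxima by polynomial approximation, following the method of Yomdin used in \citet{BPPPSS}.

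Call $\bm s$ a \emph{summit at level $x$} if it is the lexicographically largest maximizer of $f$ on a patch of $\{f>x\}$. Every patch has exactly one summit. A summit at level $x$ is also a summit at all levels in $[x,f(\bm s))$. Call $\bm s$ \emph{prominent} if it is a summit at level $f(\bm s)-\delta/2$, and let $O_{\bm s}$ be its patch at that level. These patches are disjoint. Indeed, if $O_{\bm s}$ meets $O_{\bm s'}$ and $f(\bm s')\ge f(\bm s)$, then $O_{\bm s'}\subset O_{\bm s}$. This forces $f(\bm s')=f(\bm s)$, hence $O_{\bm s'}=O_{\bm s}$ and $\bm s'=\bm s$.

Divide $S$ into at most $C\delta^{-d/\nu}$ cubes $T$, on each of which $f$ is within $\delta/7$ of a Taylor polynomial. After adding a small generic linear function, we obtain a polynomial $p$ with $|f-p|\le\delta/6$ on $T$ whose restrictions to the faces of $T$ have only nondegenerate critical points. By B\'ezout's theorem, $p|_T$ has at most $3^d\lceil\nu\rceil^d$ local maxima. If $\bm s\in T$ is prominent, then on the part of the relative boundary of $O_{\bm s}$ lying in $T$ we have $p\le f(\bm s)-\delta/3<p(\bm s)$. Thus $p|_T$ has a local maximum in $O_{\bm s}$. It follows that there are at most $C\delta^{-d/\nu}=C\delta^{\gamma-1}$ prominent points.

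Now let $\|g-f\|\le\varepsilon\le\delta/4$. Every patch of $\{f>x-\varepsilon\}$ in which $f$ exceeds $y+\varepsilon$ contains a patch of $\{g>x\}$ in which $g$ exceeds $y$, and the same holds with $f$ and $g$ exchanged. Therefore,
$$
N(f;\eta-\varepsilon,\eta+\delta+\varepsilon)\le N(g;\eta,\eta+\delta)\le N(f;\eta+\varepsilon,\eta+\delta-\varepsilon),
$$
and $N(f;\eta,\eta+\delta)$ lies between the same bounds. If the bounds differ, some summit $\bm s$ is counted on the right but not on the left. It is prominent, because $f(\bm s)-\delta/2>\eta+\varepsilon$. Moreover, $\eta$ is within $\varepsilon$ either of $f(\bm s)-\delta$ or of the infimum of the levels at which $\bm s$ is a summit. Hence the counts for $f$ and $g$ agree outside a set of levels of measure at most $C\varepsilon\delta^{\gamma-1}$.

We apply this to each pair $(\omega_i,\omega_i')$. Since $\chi(\cdot,\bm\omega)$ and $\chi(\cdot,\bm\omega')$ differ on a set of measure at most $2\varepsilon$, the Lipschitz bound follows. \qed

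\subsection*{Proof of Theorem \ref{thm:upper}}

For a Lipschitz function $\varphi$ on $\calK_M$, Condition (P3) and \eqref{eq:stoch} give
\begin{equation}\label{eq:lip}
\EE|\widehat E_u\varphi-E_\infty\varphi|\le C\big\{\|\varphi\|\sqrt{u/n}+(\|\varphi\|+\Lip\varphi)\,u^{-\rho}\big\}.
\end{equation}
By Proposition~\ref{prop:approx}, $\|\Delta_j\|\le C2^{-j\gamma}$ and $\Lip\Delta_j\le C2^{j(1-\gamma)}$. The thresholds are chosen so that
$$
\sqrt{u_j/n}=2^ju_j^{-\rho}=2^{j/(2\rho+1)}n^{-\rho/(2\rho+1)}.
$$
Moreover, $\sum_{j\le j_n}\Delta_j=F_{2^{-j_n}}$ is within $Cn^{-\rho\gamma}$ of $F$. The numerator of \eqref{eq:estimator} therefore estimates $E_\infty F=E_\infty I$ with mean absolute error at most
$$
Cn^{-\rho\gamma}+Cn^{-\rho/(2\rho+1)}\sum_{j=0}^{j_n}2^{j\{1/(2\rho+1)-\gamma\}}.
$$
The sum is bounded if $\gamma>1/(2\rho+1)$, equals $j_n+1$ if $\gamma=1/(2\rho+1)$, and is at most $Cn^{\rho/(2\rho+1)-\rho\gamma}$ otherwise. In each case, the error is at most $C\psi_n^*$.

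The function $\bar\chi$ is $2$-Lipschitz, so by \eqref{eq:lip} the denominator has error at most $Cn^{-\rho/(2\rho+1)}$. The claim follows from \eqref{eq:quotient}. \qed

\subsection*{Proof of Proposition \ref{prop:grid}}

(a) The bound $c\psi_n$ follows from Theorem~\ref{thm:lower}. Let $J$ be the smallest index with $Q\ge2G$, and let $\varepsilon=\varepsilon_J$ be as in the proof of that theorem. Let $\Lambda$ consist of those $q$ for which $T_q$ contains no site, so that $|\Lambda|\ge Q/2$. The functions $f$ and $g$ from Proposition~\ref{prop:stairs}, used as constant profiles, produce identical data. By \eqref{eq:range}, their values of $\theta$ differ by
$$
|\Lambda|\,\varepsilon_J\ge c\,2^{-J(\nu-d)}\ge c\,G^{1-\nu/d}.
$$

(b) Put $e_G=G^{-\nu/d}$. We may assume that $G$ exceeds a large constant, since the claim is trivial otherwise. Piecewise polynomial interpolation of the recorded values, of degree $\lceil\nu\rceil-1$ in each coordinate, gives windows $\widetilde{\bm W}_t$ of bounded functions. By (P2), they satisfy $\|\widetilde{\bm W}_t-\bm W_t\|\le Ce_GR_t$. Their norms and directions therefore satisfy
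$$
|\widetilde R_t/R_t-1|\le Ce_G\le1/2,\qquad\|\widetilde{\bm\Omega}_t-\bm\Omega_t\|\le Ce_G
$$
whenever $R_t>0$. Extend $\bar\chi$ and the $\Delta_j$ from $\calK_M$ to all windows of bounded functions, preserving their bounds and Lipschitz constants. Let $\widetilde E_u$ and $\widetilde Y_\varphi$ be the versions of $\widehat E_u$ and $Y_\varphi$ computed from the interpolated windows, keeping the normalization $n\PP(R_0>u)$ in the latter.

Let $u\ge2$. The indicators of $\widetilde R_0>u$ and $R_0>u$ can differ only if $|u/R_0-1|\le Ce_G$. By (P3) at the threshold $u/2$ and by (P1), this event has probability at most $C(e_G+u^{-\rho})\PP(R_0>u)$. Hence
$$
\EE|\widetilde Y_\varphi-Y_\varphi|\le C\big\{e_G\Lip\varphi+\|\varphi\|(e_G+u^{-\rho})\big\}.
$$
We also have $|\widetilde E_u\varphi-\widetilde Y_\varphi|\le\|\varphi\|\,|1-\widetilde Y_1|$. It follows that \eqref{eq:lip} holds for $\widetilde E_u$ with $u^{-\rho}+e_G$ in place of $u^{-\rho}$. For $1\le u<2$, this bound is trivial.

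Now use \eqref{eq:estimator} with $\widetilde E_u$, and stop the sum at $j^*=\min\{j_n,\lceil\log_2(1/e_G)\rceil\}$. The truncation error is at most $C(n^{-\rho\gamma}+e_G^\gamma)$. The additional terms in \eqref{eq:lip} sum to at most $Ce_G\sum_{j\le j^*}2^{j(1-\gamma)}\le Ce_G^\gamma$. All other terms are bounded as in the proof of Theorem~\ref{thm:upper}. Since $e_G^\gamma=G^{1-\nu/d}$, the claim follows. \qed

\end{document}
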